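\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ret}{\mathcal{R}}
\DeclareMathOperator{\grad}{grad}

\title{A Short Convergence Proof for\\ Inexact Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian gradient descent tolerates both absolute and relative errors in the gradient. For these two error models, Zhou, Deng, Wang and Peng established convergence of the function values, of the gradients and, under the Kurdyka--\L ojasiewicz (KL) property, of the iterates, with rates in the relative case. We give one short, self-contained proof of all these results. The two models are reduced to the same descent inequality. An elementary fact about real sequences is then applied to the squared gradient norm and to a truncated distance. The KL property enters through a single estimate, which needs no quasi-additivity, compactness or sign condition. As a by-product, when the absolute error bounds are nonincreasing, the condition linking them to the desingularizing function can be deleted.
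\end{abstract}

\noindent\textbf{Key words.} inexact gradient, Riemannian optimization, Kurdyka--\L ojasiewicz property, finite length

\section{Introduction}\label{sec:intro}
We consider the problem
\begin{equation}\label{prob}
\min_{x\in\M} f(x)
\end{equation}
for a possibly nonconvex $\mathcal C^1$ function $f$ on a Riemannian manifold $\M$ embedded in $\mathbb R^n$. Given a retraction $\Ret$ and stepsizes $t_k\ge0$, inexact Riemannian gradient descent computes
\begin{equation}\label{iter}
x_{k+1}=\Ret_{x_k}(-t_kg_k),\qquad k=1,2,\dots,
\end{equation}
where $g_k\in T_{x_k}\M$ approximates $\grad f(x_k)$. The error is bounded either by a tolerance $\epsilon_k$ (the \emph{unnormalized} condition) or by $\nu\|\grad f(x_k)\|$ with $\nu<1$ (the \emph{normalized} condition).

The main result of Zhou, Deng, Wang and Peng \cite[Theorems 3.9, 3.11, 3.13 and 3.14]{ZDWP} says that, for suitable parameters, the values $f(x_k)$ converge, the gradients tend to zero, and the iterates converge under the Kurdyka--\L ojasiewicz (KL) property. It extends the Euclidean results of Khanh, Luong, Mordukhovich and Tran \cite{KLMT}. The proof in \cite{ZDWP} treats the two conditions separately and imports four tools: a lemma on three sequences \cite{KLMT}, a subsequence lemma \cite{KMT}, a uniformized KL inequality, and the rate analysis of \cite{AB}. Absolute errors can increase $f$, so a tail of the error series is added to the objective. To separate the two terms again, \cite{KLMT,ZDWP} follow Li, Milzarek and Qiu \cite{LMQ} in assuming that $1/\varphi'$ is quasi-additive, where $\varphi$ is the desingularizing function. This assumption is also made in the recent Riemannian analysis \cite{HXQYZ}.

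Other approaches are available in Euclidean space. Qiu, Ma, Li and Milzarek \cite{QMLM} treat general non-descent methods when $\varphi$ is a power. Xu, Li and Pong \cite{XLP} allow general $\varphi$, for bounded iterates and polynomial or geometric parameters, and use a KL sum rule for a function with one extra variable. The closest work is by Mordukhovich and P\'erez-Aros \cite{MP}, on inexact proximal random reshuffling. They already dispense with quasi-additivity and with any sign condition on the objective gap, and they need the KL property at only one accumulation point. Their tail condition, unlike that of \cite{ZDWP}, does not involve $\varphi$. They obtain stationarity from the subsequence lemma. For finite length, as outlined in \cite[Sect.~1]{MP}, they separate the indices according to whether the corrected objective gap or the error tail dominates. A comparison of this kind also underlies \eqref{mean} below, and we claim neither the comparison nor the removal of these hypotheses as new.

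Our aim is a proof of the whole result of \cite{ZDWP} with fewer ingredients. The contributions are the following.
\begin{itemize}
\item We measure progress by $b_k=\max\{\|\grad f(x_k)\|,\epsilon_k\}$. Both error models then satisfy the same two inequalities \eqref{descent}, with no remainder terms, and the rest of the proof is done once.
\item Lemma~\ref{lem:seq}, whose proof is one line, gives gradient convergence, stationarity and the localization of the KL argument. It replaces the three-sequence lemma, the subsequence lemma and the uniformized KL inequality, without resorting to an upcrossing argument \cite{BT} or a trapping induction \cite{AMA}.
\item We apply $\varphi$ to a \emph{mean} of the objective gap and the error tail instead of their sum. Monotonicity of $\varphi'$ then gives one estimate, \eqref{key}, for every step that starts near the accumulation point. No extra variable or sum rule is needed.
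\item For nonincreasing tolerances, we deduce that $\sum_k t_k\epsilon_k<\infty$ is the only condition on the errors needed for convergence of the iterates, whatever $\varphi$ may be.
\end{itemize}

Several devices are borrowed. The tail correction is taken from \cite{LMQ,KLMT}, and tails of squared errors occur in \cite{QMLM,MP}. Completing the square in Lemma~\ref{lem:U} is standard; see, e.g., \cite{PAGE}. The telescoping of $\varphi$ is the classical KL argument \cite{Kur,AMA}, and rescaling the argument of $\varphi$ appears in the separable sum rule of Wang and Wang \cite{WW}. Increments of the squared gradient norm are used, under stronger smoothness, in \cite{BCN}. The rate computation is the usual one \cite{AB,FGP}. All of these steps are proved below.

Sect.~\ref{sec:prelim} fixes notation. Sect.~\ref{sec:main} proves the convergence theorem and compares its statement with \cite{ZDWP}. Sect.~\ref{sec:app} covers two applications, and Sect.~\ref{sec:concl} concludes.

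\section{Preliminaries}\label{sec:prelim}
We use the terminology of \cite{AMS}. Tangent vectors are measured in the Riemannian metric, and $\|x-y\|$ is the Euclidean distance between points. A retraction is a smooth map $\Ret:T\M\to\M$ with $\Ret_x(0)=x$ and $D\Ret_x(0)=\mathrm{id}$. Neighborhoods and accumulation points are always taken in $\M$.

It is convenient to state the KL property in terms of $1/\varphi'$, as in \cite{KMT}.

\begin{definition}[Riemannian KL property]\label{def:KL}
A \emph{gauge} is a nondecreasing function $\psi:(0,\tau)\to(0,\infty)$, with $\tau>0$, such that
\[
\varphi(s):=\int_0^s\frac{d\sigma}{\psi(\sigma)}<\infty\qquad(0\le s<\tau).
\]
We set $\psi(s)=0$ for $s\le0$. The function $f$ has the \emph{KL property} at $\bar x$ with gauge $\psi$ if $\bar x$ has a neighborhood $U$ on which $f-f(\bar x)<\tau$ and
\begin{equation}\label{KL}
\psi\bigl(f(x)-f(\bar x)\bigr)\le\|\grad f(x)\|\qquad(x\in U).
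\end{equation}
\end{definition}

Inequality \eqref{KL} imposes nothing where $f(x)\le f(\bar x)$, and $f-f(\bar x)<\tau$ can always be arranged by shrinking $U$. Hence a concave desingularizing function $\varphi$ in the sense of \cite[Definition 2.1]{ZDWP} gives the KL property with gauge $\psi=1/\varphi'$. Since a gauge is nondecreasing,
\begin{equation}\label{concave}
s-s'\le\psi(s)\bigl(\varphi(s)-\varphi(s')\bigr)\qquad(0\le s'\le s<\tau).
\end{equation}

\section{Inexact Riemannian gradient descent methods}\label{sec:main}
The first assumption collects the standing hypotheses stated in \cite[Lemma 3.1 and Assumption 3.5]{ZDWP}.

\begin{assumption}\label{ass:basic}
There are $\kappa,L>0$ such that, for all $x\in\M$ and $\eta\in T_x\M$,
\[
\|\Ret_x(\eta)-x\|\le\kappa\|\eta\|,\qquad
f(\Ret_x(\eta))\le f(x)+\langle\grad f(x),\eta\rangle+\frac L2\|\eta\|^2 .
\]
\end{assumption}

The second is needed only for Theorem~\ref{thm:main}\ref{it:grad}.

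\begin{assumption}\label{ass:lip}
For all $x\in\M$ and $\eta\in T_x\M$, we have $\|\grad f(\Ret_x(\eta))\|\le\|\grad f(x)\|+L\|\eta\|$.
\end{assumption}

This follows by the triangle inequality from either form of the Lipschitz condition \cite[Assumption 3.8]{ZDWP}. As in the proofs there, the vector transport in that condition is understood to be isometric; see \cite[(3.32)]{ZDWP}.

We begin with two facts about arbitrary sequences.

\begin{lemma}\label{lem:seq}
Let $d_k,w_k\ge0$ satisfy $d_{k+1}\le d_k+w_k$, $\sum_kw_k<\infty$ and $\liminf_kd_k=0$. Then $d_k\to0$.
\end{lemma}

\begin{proof}
For every $j$ we have $\limsup_kd_k\le d_j+\sum_{i\ge j}w_i$. Take the lower limit in $j$.
\end{proof}

\begin{lemma}\label{lem:capture}
Let $U$ be a neighborhood of an accumulation point $\bar x$ of $\{x_k\}\subset\M$. If
\[
\sum_{k:\,x_k\in U}\|x_{k+1}-x_k\|<\infty,
\]
then $x_k\to\bar x$, and consequently $\sum_k\|x_{k+1}-x_k\|<\infty$.
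\end{lemma}

\begin{proof}
Choose $\rho>0$ with $\{x\in\M:\|x-\bar x\|<\rho\}\subset U$, and put $d_k=\min\{\|x_k-\bar x\|,\rho\}$. If $x_k\notin U$, then $d_{k+1}\le\rho=d_k$. If $x_k\in U$, then $d_{k+1}\le d_k+\|x_{k+1}-x_k\|$. Lemma~\ref{lem:seq} gives $d_k\to0$.
\end{proof}

For the iteration \eqref{iter}, write
\[
a_k=\|\grad f(x_k)\|,\qquad b_k=\max\{a_k,\epsilon_k\},\qquad
u_k=\frac12\sum_{i\ge k}t_i\epsilon_i^2,\qquad E_k=f(x_k)+2u_k,
\]
with $\epsilon_k=0$ under the normalized condition. The next two subsections show that each error model gives, for some $c>0$,
\begin{equation}\label{descent}
\|g_k\|\le2b_k\qquad\text{and}\qquad c\,t_kb_k^2\le E_k-E_{k+1}.
\end{equation}

\subsection{Unnormalized condition}
For absolute errors we require
\begin{equation}\label{U}
\|g_k-\grad f(x_k)\|\le\epsilon_k,\qquad 0\le t_k\le\frac1L,\qquad \sum_{i}t_i\epsilon_i^2<\infty. \tag{U}
\end{equation}

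\begin{lemma}\label{lem:U}
Assumption~\ref{ass:basic} and \eqref{U} imply \eqref{descent} with $c=1/2$.
\end{lemma}

\begin{proof}
Clearly $\|g_k\|\le a_k+\epsilon_k\le 2b_k$. Since $Lt_k\le1$,
\[
f(x_{k+1})-f(x_k)\le-t_k\langle\grad f(x_k),g_k\rangle+\frac{t_k}2\|g_k\|^2
=\frac{t_k}2\bigl(\|g_k-\grad f(x_k)\|^2-a_k^2\bigr).
\]
Adding $2(u_{k+1}-u_k)=-t_k\epsilon_k^2$ gives $E_{k+1}-E_k\le-\frac12t_k(a_k^2+\epsilon_k^2)\le-\frac12t_kb_k^2$.
\end{proof}

\subsection{Normalized condition}
For relative errors we fix $\nu\in[0,1)$ and $\delta>0$, and require
\begin{equation}\label{N}
\|g_k-\grad f(x_k)\|\le\nu a_k,\qquad 0\le t_k\le\frac{2-2\nu-\delta}{L(1+\nu)^2}. \tag{N}
\end{equation}
In this case $b_k=a_k$, $u_k=0$ and $E_k=f(x_k)$.

\begin{lemma}\label{lem:N}
Assumption~\ref{ass:basic} and \eqref{N} imply \eqref{descent} with $c=\delta/2$.
\end{lemma}

\begin{proof}
We have $\|g_k\|\le(1+\nu)a_k\le2b_k$ and $\langle\grad f(x_k),g_k\rangle\ge(1-\nu)a_k^2$. Therefore
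\[
f(x_k)-f(x_{k+1})\ge\frac{t_k}2\bigl(2-2\nu-Lt_k(1+\nu)^2\bigr)a_k^2\ge\frac\delta2t_ka_k^2.\qedhere
\]
\end{proof}

\subsection{Convergence under both conditions}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:basic} hold, and let $\{x_k\}$ satisfy \eqref{iter} with $\sum_kt_k=\infty$. Suppose that \eqref{U} holds for all large $k$, or that \eqref{N} does. Then either $f(x_k)\to-\infty$, or the following assertions hold, where $\bar x$ denotes any accumulation point of $\{x_k\}$, if one exists.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{it:val} The values $f(x_k)$ converge to a finite limit, which equals $f(\bar x)$. Under \eqref{N} they are eventually nonincreasing.
\item\label{it:grad} If Assumption~\ref{ass:lip} holds, then $\|\grad f(x_k)\|\to0$.
\item\label{it:stat} $\grad f(\bar x)=0$.
\item\label{it:KL} Suppose that $f$ has the KL property at $\bar x$ with a gauge $\psi$ such that
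\begin{equation}\label{tail}
\sum_{k:\,u_k<\tau}t_k\psi(u_k)<\infty,
\end{equation}
which is automatic under \eqref{N}. Then $x_k\to\bar x$ and $\sum_k\|x_{k+1}-x_k\|<\infty$.
\item\label{it:rate} Under \eqref{N}, suppose that $\liminf_kt_k>0$ and that the KL property holds at $\bar x$ with $\varphi(s)=\frac C\theta s^\theta$, where $C>0$ and $\theta\in(0,1]$.
\begin{itemize}
\item If $\theta=1$, then $x_k=\bar x$ for all large $k$.
\item If $\frac12\le\theta<1$, then $\|x_k-\bar x\|=O(Q^k)$ for some $Q\in(0,1)$.
\item If $0<\theta<\frac12$, then $\|x_k-\bar x\|=O\bigl(k^{-\theta/(1-2\theta)}\bigr)$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
After discarding finitely many iterations, we have \eqref{descent} and $Lt_k\le2$ for all $k$. In particular,
\begin{equation}\label{step}
\|x_{k+1}-x_k\|\le2\kappa t_kb_k .
\end{equation}

\ref{it:val} Since $E_k$ is nonincreasing and $u_k\to0$, the sequences $E_k$ and $f(x_k)$ have a common limit in $[-\infty,\infty)$. Assume from now on that it is finite. Then \ref{it:val} follows from the continuity of $f$. Summing \eqref{descent} and using $\sum_kt_k=\infty$, we also obtain
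\begin{equation}\label{sum}
\sum_kt_kb_k^2<\infty\qquad\text{and}\qquad\liminf_ka_k=0 .
\end{equation}

\ref{it:grad} By Assumption~\ref{ass:lip}, $a_k\le b_k$ and $Lt_k\le 2$,
\[
a_{k+1}^2\le(a_k+2Lt_kb_k)^2\le a_k^2+12Lt_kb_k^2 .
\]
In view of \eqref{sum}, Lemma~\ref{lem:seq} applies to $d_k=a_k^2$.

\ref{it:stat} Otherwise $\|\grad f\|\ge m>0$ on a neighborhood $U$ of $\bar x$, so $t_kb_k\le t_kb_k^2/m$ whenever $x_k\in U$. By \eqref{step}, \eqref{sum} and Lemma~\ref{lem:capture}, $x_k\to\bar x$. Thus $a_k\ge m$ for all large $k$, contrary to \eqref{sum}.

\ref{it:KL} Take $U$ from Definition~\ref{def:KL}, and put
\[
r_k=f(x_k)-f(\bar x),\qquad v_k=\frac{r_k+2u_k}3=\frac{E_k-f(\bar x)}3 .
\]
Then $v_k\downarrow0$. Consider only indices so large that $u_k,v_k<\tau$. The numbers $\Delta_k=\varphi(v_k)-\varphi(v_{k+1})$ are nonnegative and summable, wherever the iterates lie. Being a mean, $v_k$ is at most $\max\{r_k,u_k\}$. So if $x_k\in U$, monotonicity of $\psi$ and \eqref{KL} give
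\begin{equation}\label{mean}
\psi(v_k)\le\max\{\psi(r_k),\psi(u_k)\}\le\max\{b_k,\psi(u_k)\}.
\end{equation}
Combining \eqref{descent}, \eqref{concave} and \eqref{mean}, we get
\[
c\,t_kb_k^2\le3(v_k-v_{k+1})\le3\max\{b_k,\psi(u_k)\}\,\Delta_k .
\]
It follows that
\begin{equation}\label{key}
t_kb_k\le t_k\psi(u_k)+\frac3c\Delta_k\qquad\text{whenever }x_k\in U.
\end{equation}
Indeed, this is trivial if $b_k\le\psi(u_k)$, and otherwise we divide the preceding inequality by $cb_k>0$. The right-hand side of \eqref{key} is summable, so \eqref{step} and Lemma~\ref{lem:capture} prove \ref{it:KL}.

\ref{it:rate} Now $u_k=0$, $r_k=3v_k\downarrow0$, and $\psi(s)=s^{1-\theta}/C$ for $s>0$. By \ref{it:KL}, $x_k\to\bar x$, so \eqref{key} holds for all large $k$. Summing it and using \eqref{step} yields, for such $k$,
\begin{equation}\label{dist}
\|x_k-\bar x\|\le\frac{6\kappa}c\varphi(v_k)\le\frac{6\kappa C}{c\theta}r_k^\theta .
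\end{equation}
If some $r_k$ vanishes, then $x_k=\bar x$ eventually and we are done. Otherwise choose $0<\bar t<\liminf_kt_k$ and put $\gamma=c\bar t/C^2$. By \eqref{descent} and \eqref{KL},
\[
r_k-r_{k+1}\ge\gamma r_k^{2-2\theta}\qquad\text{for all large }k.
\]
For $\theta=1$ this contradicts $r_k\to0$. For $\frac12\le\theta<1$ it gives $0<r_{k+1}\le(1-\gamma)r_k$ once $r_k\le1$. For $p:=1-2\theta>0$, convexity of $s\mapsto s^{-p}$ gives
\[
r_{k+1}^{-p}-r_k^{-p}\ge p\,r_k^{-p-1}(r_k-r_{k+1})\ge p\gamma,
\]
so that $r_k=O(k^{-1/p})$. The rates now follow from \eqref{dist}.
\end{proof}

\begin{remark}[The statements of \cite{ZDWP}]\label{rem:compare}
Theorem~\ref{thm:main} contains the four convergence theorems of \cite{ZDWP}, as follows.
\begin{enumerate}[label=(\alph*)]
\item Theorem 3.9 there assumes $\inf_kf(x_k)>-\infty$, $\sum_kt_k=\infty$, $t_k\downarrow0$, $\sum_kt_k\epsilon_k<\infty$ and $\limsup_k\epsilon_k<2$. For large $k$ these imply \eqref{U} and $u_k\le\sum_{i\ge k}t_i\epsilon_i$. Its conclusions are \ref{it:val}--\ref{it:stat}.
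\item Theorem 3.11 there also assumes the KL property and
\[
\sum_kt_k\Bigl[\varphi'\Bigl(\sum_{i\ge k}t_i\epsilon_i\Bigr)\Bigr]^{-1}<\infty .
\]
(The inner summand is misprinted as $t_k\epsilon_k$ in the statement; the proof uses $t_i\epsilon_i$.) By (a) and monotonicity of $\psi=1/\varphi'$, this implies \eqref{tail}, so \ref{it:KL} applies. We have not used its remaining hypotheses: quasi-additivity, $f(x_k)>f(\bar x)$, and the KL property at the other accumulation points.
\item Theorem 3.13 there is \ref{it:val}--\ref{it:stat} under \eqref{N}, and Theorem 3.14 is contained in \ref{it:KL} and \ref{it:rate}. For $\theta<\frac12$ the printed bound is a multiple of $k^{-(1-\theta)/(2\theta-1)}$, which grows with $k$. It is the formula of \cite[Theorem 4.1]{KLMT} for the convention $\varphi(s)=Ms^{1-\theta}$. Part \ref{it:rate} gives the intended rate, and hence also the printed bound.
\end{enumerate}
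\end{remark}

Since any gauge is allowed in Theorem~\ref{thm:main}, we may adapt the gauge to the errors. This removes \eqref{tail} for monotone tolerances.

\begin{corollary}\label{cor:mono}
In the setting of Theorem~\ref{thm:main} with \eqref{U}, let $\epsilon_k>0$ be nonincreasing and $\sum_kt_k\epsilon_k<\infty$. If $f$ has the KL property at an accumulation point $\bar x$, then $x_k\to\bar x$ and $\sum_k\|x_{k+1}-x_k\|<\infty$.
\end{corollary}

\begin{proof}
The existence of $\bar x$ excludes $f(x_k)\to-\infty$. Define $\chi$ on $(0,u_1]$ by $\chi=\epsilon_k$ on $(u_{k+1},u_k]$. It is positive and nondecreasing, and
\[
\int_0^{u_1}\frac{d\sigma}{\chi(\sigma)}=\frac12\sum_kt_k\epsilon_k<\infty.
\]
If $\psi$ is a gauge for $f$ at $\bar x$, then so is $\tilde\psi=\min\{\psi,\chi\}$ on $(0,\min\{\tau,u_1\})$, because $\tilde\psi\le\psi$ and $1/\tilde\psi\le1/\psi+1/\chi$. Since $t_k\tilde\psi(u_k)\le t_k\epsilon_k$ for large $k$, this gauge satisfies \eqref{tail}.
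\end{proof}

The hypothesis $\sum_kt_k\epsilon_k<\infty$ cannot be omitted. Take $f\equiv0$ on the unit circle, the exponential retraction, $t_k=L=1$, and let $g_k$ be the counterclockwise tangent vector of length $\epsilon_k=1/k$. All the other hypotheses hold, but the iterates accumulate at every point of the circle.

\section{Applications}\label{sec:app}
The two methods of \cite[Sect.~4]{ZDWP} use \eqref{iter} with
\[
g_k=\mathcal T_{y_k}^{x_k}\grad f(y_k),\qquad y_k=\Ret_{x_k}(\xi_k),
\]
where $\mathcal T_y^x:T_y\M\to T_x\M$ is an isometric vector transport. In this section we impose Assumption~\ref{ass:basic}, $\sum_kt_k=\infty$, and the Lipschitz condition
\[
\|\mathcal T_y^x\grad f(y)-\grad f(x)\|\le L\|\eta\|\qquad\text{for }y=\Ret_x(\eta).
\]
Then Assumption~\ref{ass:lip} holds, and
\begin{equation}\label{err}
\|g_k-\grad f(x_k)\|\le L\|\xi_k\| .
\end{equation}

\subsection{Riemannian sharpness-aware minimization}
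Here $\xi_k=\rho_k\grad f(x_k)/a_k$ with $\rho_k>0$, and $\xi_k=0$ if $a_k=0$.

\begin{corollary}
If $t_k\le1/L$ for large $k$ and $\sum_kt_k\rho_k^2<\infty$, then Theorem~\ref{thm:main} applies with $\epsilon_k=L\rho_k$. If moreover $\rho_k$ is nonincreasing, $\sum_kt_k\rho_k<\infty$, and $f$ has the KL property at an accumulation point $\bar x$, then $x_k\to\bar x$.
\end{corollary}

\begin{proof}
Inequality \eqref{err} gives \eqref{U}. The second assertion is Corollary~\ref{cor:mono}.
\end{proof}

\subsection{Riemannian extragradient}
Here $\xi_k=-\rho_k\grad f(x_k)$.

\begin{corollary}
If $0\le\rho_k\le\nu/L$ with $\nu\in[0,1)$, and the stepsizes satisfy the bound in \eqref{N} for large $k$, then Theorem~\ref{thm:main} applies under \eqref{N}.
\end{corollary}

\begin{proof}
By \eqref{err}, $\|g_k-\grad f(x_k)\|\le L\rho_ka_k\le\nu a_k$.
\end{proof}

\section{Conclusion}\label{sec:concl}
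The convergence theory of inexact Riemannian gradient descent follows from the descent inequalities \eqref{descent}, Lemma~\ref{lem:seq}, and the fact that a mean does not exceed a maximum. The same argument covers absolute and relative errors, under weaker hypotheses than those of \cite{ZDWP}. For nonincreasing tolerances, the tail condition can be replaced by $\sum_kt_k\epsilon_k<\infty$. We have not determined whether this remains true without monotonicity.

\end{document}
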